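# How Much Feedback Does Fair Scheduling for Coded Caching Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study α-fair user selection for coded caching with $K$ users, independent Rayleigh fading, mean SNRs in a fixed range, and a fixed cache fraction. In each slot, every user sends one of $L$ messages in a single round, and the server serves one group. Suppose that the limiting weighted throughput, as a function of the SNR threshold, has $p$ maximizers, all nondegenerate. This holds with $p=1$ when the mean SNRs are within 7.6 dB of each other. For $p+1\le L\le K$, we prove that the smallest loss in sum utility relative to full channel knowledge has order
$$\min\{K^{1/3}/\sqrt L,\ K^{2/3}/L\}.$$
Fixed-length messages of $\frac23\log_2K-O(1)$ bits are therefore necessary and sufficient for a bounded loss. The converse covers arbitrary user-dependent quantizers, common randomness and decoding failures. For $p=1$ and fixed $L$, we also find the exact leading constant for policies without decoding failures.

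## I. Introduction

Coded caching turns distinct requests into a multicast transmission whose length stays bounded as users are added [2]. Over a fading channel, the weakest receiver limits the rate of this transmission, so the server should select whom to serve. Threshold selection with one-bit feedback was proposed for symmetric users in [3], [4], and fair delivery with queues was studied in [5]. Combes, Ghorbel, Kobayashi and Sheng [1] treated heterogeneous users under α-fairness. Their main theorem asserts that a threshold policy comes within $o(K)$ of the sum utility attainable with full channel state information (CSI).

This leaves open how much the remaining channel information is worth, and how many bits are needed to collect it. Such questions have been studied for multi-antenna broadcast channels [6], [7] and for choosing a single winner in an auction [8]. Here a positive fraction of the users is served together, and the best rate depends on the fine structure of the empirical distribution of their gains.

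Under a nondegeneracy assumption on the $p$ optimal thresholds of the limiting problem, our contributions are the following.

1. We determine the loss of the best $L$-level policy up to constant factors, uniformly for $p+1\le L\le K$. With any fixed number of bits, the loss grows at least as $K^{1/3}$.
2. If $p\ge2$ and the limiting optimum must use all $p$ thresholds, the loss has order $\sqrt K$ for $2\le L\le p$. It thus drops to $K^{1/3}$ exactly at $L=p+1$.
3. For $p=1$ and fixed $L$, we obtain the exact constant among policies without decoding failures. The policy of [1] is optimal at order $K^{1/3}$ among such one-bit policies, and a third feedback level removes at least 27% of its loss.

For identical users, the best sum rate in a slot is essentially the strength of a Daniels fibre bundle. The $K^{1/3}$ correction to its mean, and the role of Brownian motion with parabolic drift, are classical [9]–[12]. It is also known that $L$ fixed samples of a Brownian path miss its maximum by order $L^{-1/2}$ [13], [14]. These results concern full observation or sampling at common points. Our main step is a converse when each user may partition its gains in its own, arbitrary way, and $L$ may be so large that the Brownian approximation fails.

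Sections II and III give the model and the problem. Section IV reduces fair scheduling to locating the maximum of a random function. Section V states the results and proves the main one, and Section VI evaluates the constants.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for bounds that hold for large $K$, with positive constants independent of $K$, $L$ and the policy. The letter $a$ denotes such a constant and may change from line to line. A quantity is *negligible* if it is $o(K^{-j})$ for every $j$.

## II. System Model

We use the model of [1]. The gains $h_1,\dots,h_K$ are independent and exponential, with means $\gamma_i\in[\underline\gamma,\overline\gamma]\subset(0,\infty)$, and are drawn afresh in each slot. We assume that the empirical distribution of the $\gamma_i$ converges weakly to a law $\nu$.

Each user caches a fixed fraction $m\in(0,1)$ of the library. Serving $k$ distinct requests takes
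$$T(m,k)=T_\infty\big(1-(1-m)^k\big),\qquad T_\infty=(1-m)/m,$$
file transmissions [2]. In each slot, the server chooses a group $\mathcal J$ and a threshold $C\ge0$, and transmits at rate $\log(1+C)$. User $i$ obtains the rate
$$\frac{\mathbf 1\{i\in\mathcal J,\ h_i\ge C\}\log(1+C)}{T(m,|\mathcal J|)}.\tag{1}$$
Its long-term rate $U_i^\pi$ under a policy $\pi$ is the expectation of (1). We write
$$r(c)=\frac{\log(1+c)}{T_\infty},\qquad \phi_i(c)=r(c)\mathbf 1\{h_i\ge c\},\qquad \bar\phi_i(c)=r(c)e^{-c/\gamma_i}.$$

## III. Problem Formulation

### A. Objectives

Fix $\alpha\ge0$. Let $g(x)=(x^{1-\alpha}-1)/(1-\alpha)$, with $g=\log$ for $\alpha=1$. The sum utility is $S(\pi)=\sum_i g(U_i^\pi)$, which is $K$ times the objective of [1]. Let $S^\star$ be its supremum when the server knows all the gains.

In an *$L$-level policy*, all parties share a random variable $\omega$ independent of the current gains. User $i$ sends a message $Q_i\in\{1,\dots,L\}$, which is any measurable function of $(h_i,\omega)$. The server chooses $(\mathcal J,C)$ from $Q=(Q_1,\dots,Q_K)$ and $\omega$. The policy is *outage-free* if, almost surely, $h_i\ge C$ for all $i\in\mathcal J$. Define
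$$\Delta_K(L)=S^\star-\sup_{L\text{-level }\pi}S(\pi),$$
and define $\Delta^\circ_K(L)\ge\Delta_K(L)$ in the same way for outage-free policies.

### B. The limiting problem

For a probability measure $\mu$ on $[0,\infty]$, put $u_\mu(\gamma)=\int r(c)e^{-c/\gamma}\,d\mu(c)$, with integrand zero at $\infty$. By compactness, the problem
$$\max_\mu\int g(u_\mu)\,d\nu\tag{2}$$
has a solution. Its rate function $u$ is positive and continuous. For $\alpha>0$, strict concavity makes $u$ unique $\nu$-almost everywhere. Set $w=u^{-\alpha}$ and, following [1], define
$$\Psi(c)=r(c)\int w(\gamma)e^{-c/\gamma}\,d\nu(\gamma).$$
The first-order condition for (2) is
$$\max_c\Psi(c)=\int wu\,d\nu.\tag{3}$$
The function $\Psi$ is positive and analytic on $(0,\infty)$ and vanishes at both ends. It therefore has finitely many global maximizers $c_1<\dots<c_p$, which we call *peaks*. We assume throughout:

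**(A)** $\Psi''(c_k)<0$ for $k=1,\dots,p$.

The proof of the threshold theorem in [1] identifies the optimal policy with a single maximizer, which corresponds to $p=1$. We do not use that theorem.

## IV. Fair Scheduling

### A. A reference policy

For deterministic numbers $\theta_i$,
$$\mathbb E\sup_c\Big|\sum_i\theta_i\big(\phi_i(c)-\bar\phi_i(c)\big)\Big|\lesssim\Big(\sum_i\theta_i^2\Big)^{1/2}.\tag{4}$$
To see this, symmetrize with random signs $\epsilon_i$ and list the users by decreasing gain. The factors $r(c)/r(h_i)$, for $h_i\ge c$, are monotone and at most one. Summation by parts bounds the symmetrized sum by twice the largest absolute partial sum of $\epsilon_i\theta_ir(h_i)$. Doob's inequality, conditionally on the gains, gives (4).

By duality, every random threshold $C$ satisfies
$$\sum_i\big(\mathbb E[\phi_i(C)-\bar\phi_i(C)]\big)^2\lesssim1.\tag{5}$$

Given positive weights $w_i$, let
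$$X(c)=\sum_iw_i\phi_i(c),\qquad \hat C=\arg\max_cX(c),\qquad u_i=\mathbb E\phi_i(\hat C).$$
The maximum is attained at one of the gains, and ties have probability zero.

**Proposition 1.** *For each $K$, the weights can be chosen so that $w_i=u_i^{-\alpha}$ and $u_i\asymp1$ for all $i$. For such weights, $K^{-1}\sum_i(w_i-w(\gamma_i))^2\to0$.*

*Proof.* See Appendix A. ∎

We fix these weights. Then $\Psi_K(c)=\mathbb EX(c)/K$ converges uniformly to $\Psi$, and its first two derivatives converge locally uniformly. By (A), $\Psi_K$ has local maximizers $z_k\to c_k$, and $-\Psi_K''\asymp1$ on fixed neighbourhoods of the peaks.

### B. Utility loss and quantized policies

Let $F$ be the sum of the rates (1), weighted by the $w_i$. The *regret* of a random threshold $C$ is
$$R(C)=\mathbb E[X(\hat C)-X(C)].$$
Whenever we discard an event of negligible probability, the integrand has a polynomially bounded second moment, so the error is negligible.

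**Proposition 2.**

*(i) The difference $S^\star-\sum_ig(u_i)$ is nonnegative and negligible.*

*(ii) Every policy satisfies $S^\star-S(\pi)\ge\mathbb E[X(\hat C)-F]$. Up to a negligible term, this is at least $R(C')$ for a threshold $C'$ determined by $(\mathcal J,C)$.*

*(iii) If $\mathbb E\phi_i(C)\gtrsim1$ for all $i$, then*
$$S^\star-\sum_ig(\mathbb E\phi_i(C))\le R(C)+O\Big(1+\sum_i\big(\mathbb E[\bar\phi_i(C)-\bar\phi_i(\hat C)]\big)^2\Big).$$

*Proof.* Serving $\{i:h_i\ge\hat C\}$ with threshold $\hat C$ gives rates at least $u_i$, so $S^\star\ge\sum_i g(u_i)$. Since $g'(u_i)=w_i$, concavity gives
$$S(\pi)\le\sum_ig(u_i)-\mathbb E[X(\hat C)-F].$$
If $|\mathcal J|\ge\sqrt K$, then $F\le X(C)/(1-(1-m)^{\sqrt K})$, and we take $C'=C$. Otherwise $F\lesssim\sqrt K\,r(\max_ih_i)$. This is below $X(1)$ except with negligible probability, and we take $C'=1$. As $R(C')\ge0$, both (i) and (ii) follow.

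For (iii), expand $g$ to second order at each $u_i$, and apply (5) to $C$ and to $\hat C$. ∎

The next observation lets us design quantized policies as if the server had full CSI.

**Proposition 3.** *Suppose that an outage-free full-CSI policy uses only the threshold $0$ and $L-1$ other fixed thresholds. Then an outage-free $L$-level policy achieves the same long-term rates.*

*Proof.* Each user reports which of these thresholds its gain reaches. The server draws a vector $h'$ from the conditional law of the gains given the reports, and applies the full-CSI policy to $h'$. The law of $(\mathcal J,C)$ is unchanged, and $h_i\ge C$ if and only if $h_i'\ge C$. ∎

## V. Limited Feedback for a Large Number of Users

### A. Main results

**Theorem 1.** *Assume (A).*

*(i) Uniformly for $p+1\le L\le K$,*
$$\Delta_K(L)\asymp\Delta_K^\circ(L)\asymp\min\Big\{\frac{K^{1/3}}{\sqrt L},\ \frac{K^{2/3}}L\Big\}.$$

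*(ii) Suppose also that $p\ge2$ and that every solution of (2) gives positive mass to each peak. Then $\Delta_K(L)\asymp\Delta_K^\circ(L)\asymp\sqrt K$ for $2\le L\le p$.*

The losses are nonincreasing in $L$. Hence, under (A), the loss with $b$-bit messages is bounded if and only if $b\ge\frac23\log_2K-O(1)$. It tends to zero if and only if $b-\frac23\log_2K\to\infty$.

For the exact constants, let $W$ be a two-sided standard Brownian motion and set
$$\chi=\mathbb E\max_{t\in\mathbb R}\big(W(t)-t^2\big),\qquad \chi_k=\sup_{t_1,\dots,t_k}\mathbb E\max_{j\le k}\big(W(t_j)-t_j^2\big).$$
Clearly $\chi_1=0$. By [12, (1.7) and (2.5)], $2^{1/3}\chi=0.99619\ldots$, so $\chi\approx0.7907$.

**Theorem 2.** *Assume (A) and $p=1$. Put*
$$\kappa=-\tfrac12\Psi''(c_1),\qquad \sigma^2=r(c_1)^2\int\frac{w(\gamma)^2}{\gamma}e^{-c_1/\gamma}\,d\nu(\gamma),\qquad \Gamma=(\sigma^4/\kappa)^{1/3}.$$
*For each fixed $L\ge2$,*
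$$\Delta_K^\circ(L)=(\chi-\chi_{L-1}+o(1))\,\Gamma K^{1/3}.$$
*For $L=2$, this is attained by the policy of [1], which serves $\{i:h_i\ge c^\star\}$ at rate $\log(1+c^\star)$, with $c^\star$ maximizing $\sum_ig(\bar\phi_i(c))$. If outages are allowed, one bit achieves*
$$\Delta_K(2)\le(\chi-\chi_2+o(1))\,\Gamma K^{1/3}.$$

### B. A sufficient condition for a single peak

**Proposition 4.** *If $\overline\gamma/\underline\gamma\le3+2\sqrt2$, then (A) holds with $p=1$, for every $\alpha$ and $\nu$.*

*Proof.* Let $c$ be a critical point of $\Psi$. Consider $x=1/\gamma$ under the probability law proportional to $w(\gamma)e^{-c/\gamma}d\nu$. Its mean is $\bar x=r'(c)/r(c)$, and
$$(\log\Psi)''(c)=\frac{r''(c)}{r(c)}-\bar x^2+\operatorname{var}x<-\bar x^2+(1/\underline\gamma-\bar x)(\bar x-1/\overline\gamma).$$
The last quadratic in $\bar x$ is nonpositive, because $(\underline\gamma+\overline\gamma)^2\le8\underline\gamma\overline\gamma$. Every critical point is thus a nondegenerate maximum, so there is only one. ∎

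This covers the experiments of [1], where the ratio is 5.

### C. Proof element 1: the neighbourhood of a nearly optimal threshold

Put $n=K^{2/3}$ and $\Lambda=\lceil\log K\rceil$. Let $z(c)$ be the point $z_k$ nearest to $c$, and let $t(c)=K^{1/3}(c-z(c))$. The $p$ intervals on which $|t(c)|\le\Lambda$ are the *windows*.

We regard $X$ as a process in the time $Kc$, driven by the Markov process $\{i:h_i\ge c\}$. We take right-continuous versions in the direction of travel.

- As $c$ increases, user $i$ leaves the set at rate $1/(K\gamma_i)$.
- As $c$ decreases, user $i$ enters the set at rate $1/(K\gamma_i(e^{c/\gamma_i}-1))$.

The jumps of $X$ have size $w_ir(c)$. Its forward and backward drifts are
$$\frac1K\sum_iw_i\Big(r'(c)-\frac{r(c)}{\gamma_i}\Big)\mathbf 1\{h_i\ge c\},\qquad \frac1K\sum_iw_i\Big(\frac{r(c)\mathbf 1\{h_i<c\}}{\gamma_i(e^{c/\gamma_i}-1)}-r'(c)\mathbf 1\{h_i\ge c\}\Big),$$
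with means $\Psi_K'(c)$ and $-\Psi_K'(c)$.

Let $\mathcal G$ be the event that both of the following hold.

- **(G1)** $X(c)\le X(z(c))-\Lambda\sqrt n$ for every $c$ outside the windows.
- **(G2)** Whenever $|t(c)|\le2\Lambda$, both drifts are within $K^{-2/5}$ of their means, and at least $aK$ gains lie on each side of $c$.

For small enough $a$, the probability of $\mathcal G^c$ is negligible (Appendix B).

A *block of size $\ell$*, with $1\le\ell\le n$, is a closed interval $I$ of length $\ell/K$ that meets a window. Let $t_I$ be the value of $t$ at its left endpoint, and $O_I$ the oscillation of $X$ on $I$. Let $\mathcal F_I$ be the σ-field generated by the gains clipped to $I$. Define
$$\mathcal A_I=\mathcal G\cap\Big\{\sup_IX\ge X(\hat C)-\sqrt\ell\Big\}.$$
The following lemma bounds how much the contents of a block are distorted by its being nearly optimal.

**Lemma 1.** *We have $\|O_I\mathbf 1_{\mathcal G}\|_4\lesssim(1+|t_I|)\sqrt\ell$. For every $\mathcal F_I$-measurable $V\ge0$,*
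$$\mathbb E[V;\mathcal A_I]\lesssim\frac\ell ne^{-at_I^2}\|V\|_2,\qquad \mathbb E[O_I;\mathcal A_I]\lesssim\frac\ell ne^{-at_I^2}\sqrt\ell.\tag{6}$$

*Proof.* Write $t=t_I$. Let $\mathcal M$ be the forward martingale part of $X$, started at the left endpoint of $I$, and put $Y=\sup_I|\mathcal M|/\sqrt\ell$. The jumps and their total rate are bounded. Hence $\exp(\lambda\mathcal M_s-O(\lambda^2s))$ is a supermartingale for bounded $\lambda$. Its maximal inequality, with $\lambda$ a multiple of $\pm\ell^{-1/2}$, shows that $\mathbb Ee^{\theta Y}$ is bounded for each fixed $\theta$.

On $\mathcal G$, the drift on $I$ is $O((1+|t|)/\sqrt n)$. For a large constant $A$, the $\mathcal F_I$-measurable variable
$$y=A(1+|t|+Y)\sqrt\ell$$
therefore satisfies $y\ge O_I+\sqrt\ell+\delta$ on $\mathcal G$, where $\delta$ bounds the jump sizes near the peaks. This proves the first claim.

Starting at either endpoint $x$ of $I$ and moving away from $I$, set
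$$Z_s=y+X(x)-X(x\pm s/K).$$
Let $\tau$ be the first time that $Z_s<\delta$ or that the conditions in (G2) fail at the current point. Then $Z\ge0$ up to and including time $\tau$. On $\mathcal A_I$, neither process is stopped within the time ranges used below. Given $\mathcal F_I$, the two processes and their stopping times are independent, since they involve disjoint sets of users.

We now condition on $\mathcal F_I$. Let $\beta_s$ be the drift of $Z$. Before $\tau$, the jump sizes and the total jump rate are of order one. So for $|\lambda|\le1$, the drift of $e^{\lambda Z_s}$ is
$$e^{\lambda Z_s}(\lambda\beta_s+\lambda^2\zeta_s),\qquad \zeta_s\asymp1.\tag{7}$$

*A bound for either direction.* For $s<\tau\wedge n$, we have $|\beta_s|\lesssim(1+|t|)/\sqrt n$. Take $\lambda=A'(1+|t|)/\sqrt n$ with $A'$ a large constant. By (7), the drift of $1-e^{-\lambda Z}$ is at most $-a\lambda^2e^{-\lambda Z}$. Let $\tau'$ be the minimum of $\tau$, $n$ and the first time that $Z\ge1/\lambda$. Optional stopping gives
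$$\mathbb E[1-e^{-\lambda Z_{\tau'}}]+a\lambda^2\,\mathbb E\tau'\le\lambda y.$$
If $\tau\ge n$, then $Z_{\tau'}\ge1/\lambda$ or $\tau'=n$. Since $\lambda^2n\gtrsim1$,
$$\mathbb P(\tau\ge n\mid\mathcal F_I)\lesssim(1+|t|)\,y/\sqrt n.\tag{8}$$

*A bound towards the peak.* Suppose that $|t|$ exceeds a large constant. In the direction of the peak, $\beta_s\le-a|t|/\sqrt n$ for $s<\tau\wedge(|t|n/4)$. By (7), $\exp(Z_s/\sqrt n+a|t|s/n)$ is a supermartingale over this range, after reducing $a$. As $Z\ge0$, optional stopping gives
$$\mathbb P(\tau\ge|t|n/4\mid\mathcal F_I)\le\frac{e^{y/\sqrt n}-1}{e^{at^2/4}-1}\lesssim\frac y{\sqrt n}\,e^{y/\sqrt n}e^{-at^2/4}.\tag{9}$$

For bounded $|t|$, multiply the two bounds (8). For large $|t|$, multiply (8) and (9). In both cases,
$$\mathbb P(\mathcal A_I\mid\mathcal F_I)\lesssim\frac\ell n\,e^{-at^2}e^{O(Y)}.$$
The Cauchy–Schwarz inequality gives the first bound in (6). Taking $V=y$ gives the second. ∎

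Put $\hat t=t(\hat C)$ and $\hat\xi=(X(\hat C)-X(z(\hat C)))/\sqrt n$. With blocks of size $n$, Lemma 1 bounds the probability of $\mathcal G\cap\{j\le|\hat t|\le j+1\}$ by $O(e^{-aj^2})$. On this event, $\sqrt n\,\hat\xi$ is at most a sum of $O(j+1)$ block oscillations. By Cauchy–Schwarz, up to a negligible term,
$$\mathbb E\big[1+\hat t^2+\hat\xi^2;\ |\hat t|\ge j\big]\lesssim e^{-aj^2},\qquad j\ge0.\tag{10}$$

### D. Proof element 2: a converse for arbitrary quantizers

The idea is that, at any threshold the server can usefully pick, it remains uncertain about most of the users just above that threshold.

**Lemma 2.** *For any deterministic quantizers with $L\le K$ levels and any threshold $C=C(Q)$,*
$$R(C)\gtrsim\min\{\sqrt{n/L},\ n/L\}.$$

*Proof.* Let $d=\varepsilon n/L$, where the constant $\varepsilon\le1/2$ will be chosen last. Put $\ell=2\max(d,1)$ and
$$H=[C,C+d/K),\qquad D=X(C+d/K)-X(C).$$
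Note that $R(C)\ge\mathbb E\max(D,0)$. Given $Q$, the gains are independent and $H$ is fixed. Let $q_i=\mathbb P(h_i\in H\mid Q)$.

Call user $i$ *exposed* if the message it sends has probability at most $2d/(K\underline\gamma)$. The expected number of exposed users is at most $2Ld/\underline\gamma=2\varepsilon n/\underline\gamma$. The density of $h_i$ is at most $1/\underline\gamma$, so every unexposed user has $q_i\le1/2$. Let $N$ count the gains in $H$, and let $N'$ count those belonging to exposed users.

Let $\mathcal E=\mathcal G\cap\{X(C)\ge X(\hat C)-\sqrt\ell\}$. If $\mathbb P(\mathcal E)\le0.9$, then $R(C)\gtrsim\sqrt\ell$ and we are done. Assume from now on that $\mathbb P(\mathcal E)>0.9$.

Consider the blocks of size $\ell$ whose left endpoints are multiples of $\ell/(2K)$. They satisfy $\sum_I(\ell/n)e^{-at_I^2}\lesssim1$. On $\mathcal E$, (G1) puts $C$ in a window. The closure of $H$ then lies in one of these blocks, and $\mathcal A_I$ occurs for that block. Summing (6) gives, with constants independent of $\varepsilon$,
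$$\mathbb E[|D|;\mathcal E]\lesssim\sqrt\ell,\qquad \mathbb E[N;\mathcal E]\lesssim\ell,\qquad \mathbb E[N';\mathcal E]\lesssim\ell\sqrt\varepsilon.\tag{11}$$
For the last bound, let $V$ count the exposed users with gain in $I$, and let $e_I=\mathbb EV\lesssim\ell$. This is a sum of independent indicators, so $\|V\|_2\lesssim\sqrt{\ell e_I}$. Also $\sum_Ie_I\lesssim\varepsilon n$. Therefore
$$\sum_I\frac\ell ne^{-at_I^2}\sqrt{\ell e_I}\le\ell\Big(\sum_I\frac\ell ne^{-2at_I^2}\Big)^{1/2}\Big(\sum_I\frac{e_I}n\Big)^{1/2}\lesssim\ell\sqrt\varepsilon.$$

We distinguish two cases, using a large constant $d_0$ that does not depend on $\varepsilon$.

*Case 1: $d\ge d_0$.* The interval $H$ contains one of the four quarters of its block. For some constant $a_0>0$, the number of gains in each quarter has mean at least $4a_0d$, and its variance is at most its mean. Chebyshev's inequality and (6) give
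$$\mathbb P(N\le2a_0d,\ \mathcal E)\lesssim d^{-1/2}.$$
Together with (11), this shows that
$$\mathcal B=\{C\text{ is in a window},\ N-N'\ge a_0d,\ |D|\le A\sqrt d\}$$
has probability at least $3/4$ when $A$ and $d_0$ are large and $\varepsilon$ is small. Here $A$ does not depend on $d_0$ or $\varepsilon$. So with probability at least $1/2$, the messages satisfy $\mathbb P(\mathcal B\mid Q)\ge1/2$.

Fix such a $Q$. The sum of the $q_i$ over unexposed users is at least $a_0d/2$. The variable $D$ is a sum of independent bounded terms. The $i$th term equals $-w_ir(C)$ when $h_i\in H$ and is nonnegative otherwise. Hence
$$v^2:=\operatorname{var}(D\mid Q)\gtrsim\sum_iq_i(1-q_i)\gtrsim d.$$
By the Berry–Esseen theorem, the conditional distribution function of $D$ is within $O(d_0^{-1/2})$ of the normal one with the same mean and variance. Since $\mathbb P(D\ge-A\sqrt d\mid Q)\ge1/2$, the conditional mean is at least $-A\sqrt d-v$ for large $d_0$.

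Thus $\sqrt d$ exceeds the conditional mean by at most a constant number of standard deviations, and that constant does not depend on $d_0$. For $d_0$ large enough, a second use of Berry–Esseen gives $\mathbb P(D\ge\sqrt d\mid Q)\gtrsim1$. Hence $R(C)\gtrsim\sqrt d$.

*Case 2: $d<d_0$.* Now $\ell\le2d_0$. By (11), the event
$$\mathcal B=\{C\text{ is in a window},\ N'=0,\ N\le Ad_0\}$$
has probability at least $3/4$, when $A$ is large and $\varepsilon$ is small in terms of $d_0$. Again $\mathbb P(\mathcal B\mid Q)\ge1/2$ with probability at least $1/2$.

For such a $Q$, we have $\mathbb P(N'=0\mid Q)\ge1/2$, so the exposed users also have $q_i\le1/2$. Chebyshev's inequality gives $\sum_iq_i\le\max(2Ad_0,8)$. Consequently,
$$\mathbb P(N=0\mid Q)=\prod_i(1-q_i)\ge4^{-\sum_iq_i}\gtrsim1.$$
On $\{N=0\}\cap\mathcal G$, raising the threshold by $d/K$ loses no user, and by (G2) it benefits at least $aK$ users. Hence $D\gtrsim d$ on this event, and $R(C)\gtrsim d$. ∎

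### E. Proof element 3: a matching quantizer

**Lemma 3.** *For $p+1\le L\le K$, we have $\Delta_K^\circ(L)\lesssim\min\{\sqrt{n/L},\ n/L\}$.*

*Proof.* Put
$$M=\Big\lfloor\frac{L-1-p}{4p}\Big\rfloor,\qquad j_0=\min(\lfloor\sqrt M\rfloor,\Lambda).$$
For $0\le j<j_0$, divide each of the $2p$ intervals $j\le|t(c)|\le j+1$ into $\lfloor M/(1+j)^2\rfloor$ equal cells. The grid consists of the cell endpoints and the $z_k$. It has at most $p+4pM\le L-1$ points. The cells of index $j$ have length $\ell_j/K$, where
$$n/L\le\ell_j\le n,\qquad \ell_j\lesssim(1+j)^2n/L.$$

*Suppose that $L\le n$.* If $|\hat t|<j_0$, let $C$ be the left endpoint of the cell containing $\hat C$. Otherwise let $C=z(\hat C)$. Serve $\{i:h_i\ge C\}$. Each cell is a block, so (6) and (10) give
$$R(C)\lesssim\sum_{j<j_0}e^{-aj^2}\sqrt{\ell_j}+\sqrt n\,e^{-aj_0^2}+\text{negligible}\lesssim\sqrt{n/L}.$$
By (10), also $\mathbb E|C-\hat C|\lesssim K^{-1/3}/L$. The $\bar\phi_i$ are uniformly Lipschitz, and $C$ always lies in a window. Proposition 2(iii) therefore bounds the loss by
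$$O\big(\sqrt{n/L}+1+\sqrt n/L^2\big)=O\big(\sqrt{n/L}\big).$$

*Suppose that $L>n$.* Then the cells cover the windows. Serve $\{i:h_i\ge\hat C\}$, with $C$ the left endpoint of the cell containing $\hat C$, or $C=0$ if there is no such cell. By (10), each user receives at least $u_i-O(K^{-1/3}/L)$. By Proposition 2(i), the loss is $O(n/L)$.

Proposition 3 turns either rule into an outage-free $L$-level policy. ∎

### F. Putting it all together

Take any $L$-level policy with $L\le K$, and let $C'$ be as in Proposition 2(ii). Conditionally on $\omega$, the quantizers are deterministic and $C'$ is a function of $Q$. Lemma 2 applies with a constant independent of $\omega$. Its bound is at least of order $K^{-1/3}$, so it absorbs the negligible term. Together with Lemma 3 and $\Delta_K\le\Delta_K^\circ$, this proves Theorem 1(i).

Theorem 1(ii) is proved in Appendix C, and Theorem 2 in Appendix D.

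## VI. Numerical Values

The figures here evaluate leading terms and are not simulations. Taking the two points $\pm t$ gives
$$\chi_2\ge\max_{t>0}\big(\sqrt{t/\pi}-t^2\big)=3(16\pi)^{-2/3}>0.27\chi.$$
In the setting of Theorem 2, three levels therefore remove at least 27% of the loss of the threshold policy. So does one bit if outages are allowed.

For identical users and $\alpha=0$, let $\eta e^\eta=\gamma$. Then $c_1=e^\eta-1$, and the loss of the threshold policy, as a fraction of the sum rate, is asymptotic to
$$2^{1/3}\chi\,(1+\eta)^{-1/3}\big(Ke^{-c_1/\gamma}\big)^{-2/3}.$$
At 10 dB this is about $0.98K^{-2/3}$, or 4.5% for $K=100$ and 1% for $K=1000$.

## VII. Conclusion

For single-group scheduling under (A), no fixed number of feedback bits keeps the loss in sum utility bounded. A bounded loss takes fixed-length messages of about $\frac23\log_2K$ bits, and user-dependent quantizers, common randomness and outages do not change this order.

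The converse concerns the size of the feedback alphabet, not the mean message length. In the scheme of Lemma 3, all but an expected fraction $O(K^{-1/3}\log K)$ of the users send one of only $p+1$ messages, so a prefix code has bounded mean length. We leave open whether several adaptive rounds can shorten the longest message.

## Appendix

### A. Proof of Proposition 1

We first bound $u_i$ uniformly over all positive weights, adapting the argument of [1, Proposition 4]. Normalize $\sum_jw_j=1$. Let $x=\underline\gamma/8$, and choose $x'>x$ so that $\mathbb E[r(h_j);h_j>x']\le r(x)/8$ for every admissible mean gain.

Condition on $h_i\ge x'$. By Markov's inequality, each of the events
$$X(x)\ge r(x)/2,\qquad \sum_{j\ne i}w_jr(h_j)\mathbf 1\{h_j>x'\}<r(x)/2$$
has probability at least $3/4$. The second sum bounds $X(c)$ for all $c>h_i$. When both events occur, $\hat C\le h_i$ and $r(\hat C)\ge X(\hat C)\ge r(x)/2$. Thus
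$$\tfrac14e^{-x'/\underline\gamma}r(x)\le u_i\le\mathbb Er(h_i)\le r(\overline\gamma).$$
The map $(w_i)\mapsto(u_i^{-\alpha})$ is continuous, by almost sure uniqueness of $\hat C$ and dominated convergence. It maps a compact cube of positive weights into itself, so Brouwer's theorem gives a fixed point.

Convergence is trivial for $\alpha=0$. For $\alpha>0$, all the rates lie in a fixed compact subset of $(0,\infty)$, so
$$\sum_i(u_i-u(\gamma_i))^2\lesssim\sum_i(w(\gamma_i)-w_i)(u_i-u(\gamma_i)).$$
If $\mu$ solves (2), then
$$\sum_iw_iu(\gamma_i)=\int\mathbb EX(c)\,d\mu(c)\le\mathbb EX(\hat C)=\sum_iw_iu_i.$$
By (4) and (3),
$$\sum_iw(\gamma_i)u_i\le\max_c\sum_iw(\gamma_i)\bar\phi_i(c)+O(\sqrt K)=\sum_iw(\gamma_i)u(\gamma_i)+o(K).$$
Hence $\sum_i(u_i-u(\gamma_i))^2=o(K)$, and the same holds for the weights. ∎

### B. The event $\mathcal G$

Except with negligible probability, all gains are below $\Lambda^2$, and each interval of the mesh $K^{-1}\mathbb Z$ contains at most $\sqrt K$ of them. Moving right across such an interval increases $X$ by at most $O(1)$. Near the peaks, it changes the drifts by $O(K^{-1/2})$. It thus suffices to prove (G1) and (G2), with a factor of two to spare, at polynomially many mesh points.

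At each point, Hoeffding's inequality gives (G2) with failure probability $O(e^{-aK^{1/5}})$. It also gives (G1) outside small fixed neighbourhoods of the peaks, where $\mathbb E[X(c)-X(z(c))]\le-aK$.

Inside those neighbourhoods, let $x=|c-z(c)|\gtrsim\Lambda K^{-1/3}$. Then $X(c)-X(z(c))$ is a sum of independent bounded terms, with mean at most $-aKx^2$ and variance $O(Kx)$. By Bernstein's inequality, it exceeds half its mean with probability at most $e^{-aKx^3}$, which is negligible as $Kx^3\gtrsim\Lambda^3$. Since $Kx^2\gtrsim\Lambda^2\sqrt n$, a union bound completes the proof. ∎

### C. Proof of Theorem 1(ii)

*Upper bound.* Use the common randomness to draw an independent copy $C$ of $\hat C$. Each user reports whether $h_i\ge C$, and those who do are served. By (4),
$$R(C)=\mathbb E[X(\hat C)-K\Psi_K(\hat C)]\lesssim\sqrt K.$$
The last sum in Proposition 2(iii) vanishes, so $\Delta^\circ_K(2)\lesssim\sqrt K$.

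*Lower bound.* The hypothesis forces $\alpha>0$. By Appendix A and (5), every weak limit of the laws of $\hat C$ solves (2). Hence $\mathbb P(z(\hat C)=z_k)\gtrsim1$ for every $k$. By (G1) and the oscillation bound in Lemma 1, with probability tending to one,
$$X(c)\le X(z(c))+\sqrt K\quad\text{for all }c.\tag{12}$$
Put $D_{kk'}=X(z_{k'})-X(z_k)$. Its variance is $O(K)$, and $D_{kk'}\le\sqrt K$ with probability bounded below. Chebyshev's inequality gives $\mathbb ED_{kk'}\le O(\sqrt K)$. Exchanging $k$ and $k'$, we obtain $\mathbb ED_{kk'}^2\lesssim K$.

Fix deterministic quantizers with $L\le p$ levels. The points $z_k$ cut the half-line into $p+1$ intervals, each of probability $\gtrsim1$ for every user. By the pigeonhole principle, each user has a message that occurs jointly with each of two different intervals with probability $\gtrsim1$.

The values of $(\phi_i(z_1),\dots,\phi_i(z_p))$ on these two intervals differ by a vector of the form
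$$(0,\dots,0,r(z_j),\dots,r(z_{j'}),0,\dots,0).$$
Since $p\ge2$, its largest and smallest entries differ by $\gtrsim1$. With probability tending to one, $\gtrsim K$ users send such a message. In that case,
$$\sum_{k'}\operatorname{var}(D_{kk'}\mid Q)\gtrsim K\quad\text{for every }k.$$
By Markov's inequality, with probability at least $1/2$, all the means $\mathbb E[D_{kk'}\mid Q]$ are $O(\sqrt K)$.

Suppose that $Q$ has both properties, and let $C=C(Q)$. Choose $k$ with $z_k=z(C)$, and $k'$ with $\operatorname{var}(D_{kk'}\mid Q)\gtrsim K$. The Berry–Esseen theorem gives $\mathbb P(D_{kk'}\ge2\sqrt K\mid Q)\gtrsim1$. With (12), this yields $R(C)\gtrsim\sqrt K$. Proposition 2(ii) and conditioning on $\omega$ complete the proof. ∎

### D. Proof of Theorem 2

Let $\xi_K(t)=(X(z_1+tK^{-1/3})-X(z_1))/\sqrt n$. On bounded intervals, its integrated drift tends to $-\kappa t^2$, by (G2). Its martingale part has jumps $O(n^{-1/2})$, and its predictable quadratic variation grows at a rate tending to $\sigma^2$ in probability. The martingale central limit theorem [15, Theorem 7.1.4] gives
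$$\xi_K\Rightarrow\xi,\qquad \xi(t)=\sigma W(t)-\kappa t^2,$$
locally uniformly. The limit has an almost surely unique maximizer, whose law is symmetric. By (10), $\hat t$ and $\hat\xi$ are uniformly integrable. Brownian scaling then gives
$$\mathbb E\hat\xi\to\chi\Gamma,\qquad \mathbb E\hat t\to0.\tag{13}$$

*Upper bounds.* Fix distinct points $t_1,\dots,t_{L-1}$. Let $t_*$ be the one that maximizes $\xi$, and put $\theta=\mathbb Et_*$. Choose $j$ to maximize
$$\xi_K(t_j-\theta)+\kappa(t_j-\theta)^2-\kappa t_j^2,$$
and take the threshold $C$ with $t(C)=t_j-\theta$. Since $W$ has stationary increments, the chosen $t_j$ converges in law to $t_*$. Hence
$$\mathbb Et(C)\to0,\qquad \mathbb E\xi_K(t(C))\to\mathbb E\max_j\xi(t_j)+\kappa\theta^2.$$
Taylor's formula at $z_1$, with (10) and (13), gives $\mathbb E[\bar\phi_i(C)-\bar\phi_i(\hat C)]=o(K^{-1/3})$ uniformly in $i$. The error term in Proposition 2(iii) is therefore $o(\sqrt n)$. Applying Proposition 3 and optimizing the points proves the upper bound on $\Delta_K^\circ(L)$.

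For $L=2$, this rule is the fixed threshold $z_1$. The threshold $c^\star$ has utility at least $\sum_ig(\bar\phi_i(c^\star))\ge\sum_ig(\bar\phi_i(z_1))$, so it satisfies the same bound.

For $L=3$, the rule uses two thresholds $x<x'$ and depends only on
$$X(x')-X(x)=(r(x')-r(x))\sum_iw_i\mathbf 1\{h_i\ge x'\}-r(x)\sum_iw_i\mathbf 1\{x\le h_i<x'\}.$$
The first term has standard deviation $O(K^{1/6})$, so replacing it by its mean changes none of the limits above. The second term is determined by the bits $\mathbf 1\{x\le h_i<x'\}$. Using these bits and addressing all $K$ users proves the bound on $\Delta_K(2)$.

*Lower bound.* By Proposition 2(ii) and (13), it suffices to show that outage-free policies satisfy
$$\limsup_K\ \mathbb E[F-X(z_1)]/\sqrt n\le\chi_{L-1}\Gamma.\tag{14}$$
After conditioning on $\omega$, we may assume that the policies are deterministic.

Define the *level* of a message of positive probability as the essential infimum of the gains that produce it. Each user has a message of level zero, and hence at most $L-1$ positive levels. Almost surely, a user $i\in\mathcal J$ has sent a message with level in $[C,h_i]$.

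Cut the half-line into cells of length $K^{-1/2}$, and let $B^+$ be the cell after $B$. Call a cell $B$ that meets the window *live* if more than $(1-1/L)K$ users have a level in $B\cup B^+$. There are at most $(L-1)K$ positive levels in total, so no $L$ live cells have pairwise disjoint sets $B\cup B^+$. A greedy choice from left to right therefore covers the live cells by at most $L-1$ intervals of length $2K^{-1/2}$.

If $B$ meets the window and is not live, at least $K/L$ users have no level in $B\cup B^+$. Except with negligible probability, simultaneously for all such $B$, at least $a\sqrt K$ of these users have their gain in $B^+$. When $C\in B$, they are counted in $X(C)$ but cannot be served.

Fix $A>0$. With probability tending to one, $(F-X(z_1))/\sqrt n\le-A$ in each of the following cases:

- $|\mathcal J|<\sqrt K$, as in the proof of Proposition 2.
- $C$ is outside the window, by (G1).
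- $C$ is in the window but its cell is not live, since $\hat\xi$ is tight and $\sqrt K\gg\sqrt n$.

Otherwise $C$ lies in one of the covering intervals. By Lemma 1, $\xi_K$ oscillates by $o(1)$ in probability on each of them.

Pass to a subsequence along which the $t$-coordinates of these intervals converge in $[-\infty,\infty]$. Where the limit is infinite, $\xi_K$ tends to $-\infty$ in probability, because its mean is at most $-at^2$ and its variance is $O(|t|)$. Let $t_j$ be the finite limits.

Up to an error of negligible mean, $(F-X(z_1))/\sqrt n$ is bounded above by the uniformly integrable variable $\hat\xi$. Along the subsequence, the upper limit of its mean is therefore at most $\mathbb E\max(-A,\max_j\xi(t_j))$. Letting $A\to\infty$ proves (14). ∎
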